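\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\fopt}{f_{\rm opt}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Sphere Valued Noise Stability with a Large Prescribed Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{noise stability, Borell inequality, Poincar\'e inequality, stereographic projection}

\begin{abstract}
We ask which function $f\colon\R^n\to S^{k-1}$ with a given nonzero mean has the largest Gaussian noise stability. Let $k\geq2$, $n\geq k-1$, and let $0<\rho<1$ be any correlation. If the length of the mean is less than one but sufficiently close to one (depending on $k,\rho$), we show that the optimizer is unique up to rotations, is real analytic, and depends on exactly $k-1$ variables. For the target $S^2$, the limit $\rho\to1$ has an explicit answer: if $|\E f|\geq2/3$, or if $n=2$, then
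$$\E|\nabla f|^2\geq2(1-|\E f|),$$
and the nonconstant equality cases are inverse stereographic projections. The remaining cases of this inequality would follow from a conjecture of Hwang, Neeman, Parekh, Thompson and Wright. At mean zero, an inverse stereographic projection has exactly the same energy as their conjectured optimizer $x/|x|$.
\end{abstract}
\maketitle

\section{Introduction}

The noise stability of a function $f$ on Gaussian space measures how well $f(X)$ agrees with $f(Y)$ when $Y$ is a noisy copy of $X$. For $\pm1$-valued functions and positive correlation, Borell \cite{Bor85} found the most stable function of each possible mean. It is always a translate of $\mathrm{sign}(x_1)$, and the Gaussian isoperimetric inequality appears in the limit of small noise.

Motivated by Quantum MAX-CUT, Hwang, Neeman, Parekh, Thompson and Wright \cite{HNPTW} proposed an analogue for functions with values in a sphere, in which $x/|x|$ replaces the sign function. The main case is the sphere $S^2$ of pure states of a qubit. For positive correlation, their conjecture and the progress on it \cite{Hei23,Hei26} concern functions of mean zero, which correspond to sets of measure $1/2$.

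In this paper we consider the other means. By analogy with Borell's theorem, one might expect the optimizers to be translates of $x/|x|$. For large means we find something different: the optimizer has no singular point, and it uses one variable fewer. For $S^2$, in the limit of small noise, it is an inverse stereographic projection. Continuing this explicit family down to mean zero, we find that it ties with $x/|x|$.

\subsection{Some Notation}

We write $\gamma_n$ for the standard Gaussian measure on $\R^n$, $\E$ for integration against it, and $\|\cdot\|_p$ for the norm of $L_p(\gamma_n)$. The Euclidean norm is $|\cdot|$, and $B^k$, $S^{k-1}$ are the closed unit ball and the unit sphere of $\R^k$. All functions are measurable, and we identify functions that agree almost everywhere.

\begin{definition}[\textbf{Noise Stability and Energy}]
Let $0<\rho<1$ and let $f\colon\R^n\to\R^k$ be square integrable. Put
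$$T_\rho f(x):=\int_{\R^n} f(\rho x+y\sqrt{1-\rho^2})\,\d\gamma_n(y),\qquad \Stab_\rho(f):=\E\langle f,T_\rho f\rangle.$$
The \textbf{energy} of $f$ is $\D(f):=\E|\nabla f|^2=\sum_{i=1}^n\|\partial_if\|_2^2$ if $f$ is in the Sobolev space $H^1(\gamma_n)$, and is $+\infty$ otherwise.
\end{definition}

When $f$ is sphere valued, the Hermite expansion \eqref{hermite} below gives
\begin{equation}\label{limit}
\lim_{\rho\to1^-}\frac{1-\Stab_\rho(f)}{1-\rho}=\D(f).
\end{equation}
So the energy plays the role that Gaussian surface area plays for sets.

\begin{definition}[\textbf{Rotations}]
Let $d\leq n$. We call $f\colon\R^n\to\R^k$ a \textbf{rotation} of $F\colon\R^d\to\R^k$ if $f(x)=UF(Mx)$, where $U$ is a $k\times k$ orthogonal matrix and $M$ is a $d\times n$ matrix with $MM^T=I$. In this case we say that $f$ \textbf{depends on at most $d$ variables}.
\end{definition}

Rotations preserve noise stability, energy, and the length of the mean.

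\subsection{The Vector-Valued Borell Problem}

Let $\fopt(x):=x/|x|$ for $x\in\R^k\setminus\{0\}$. We recall the part of the conjecture that is relevant here.

\begin{conj}[\cite{HNPTW}]\label{conj1}
Let $n\geq k\geq3$ and $0<\rho<1$. If $f\colon\R^n\to S^{k-1}$ and $\E f=0$, then $\Stab_\rho(f)\leq\Stab_\rho(\fopt)$, with equality only for rotations of $\fopt$.
\end{conj}

Heilman proved this for $k=3$ and $\rho<.104$, with a remainder term when $n=3$ \cite{Hei23}. He later extended the range to $\rho\leq.5843$ for $k=3$, and to $\rho\leq3/5$ for $k>3$ \cite{Hei26}. We have not found the following question in the literature.

\begin{question}
Let $k\geq2$ and $0<\mu<1$. Among $f\colon\R^n\to S^{k-1}$ with $|\E f|=\mu$, which functions maximize $\Stab_\rho$? Which minimize $\D$?
\end{question}

\subsection{Our Results}

For $a>0$, define the inverse stereographic projection
\begin{equation}\label{stereo}
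F_a\colon\R^2\to S^2,\qquad F_a(x):=\frac{(2ax_1,\,2ax_2,\,a^2-|x|^2)}{a^2+|x|^2}.
\end{equation}
Its mean is a multiple of $e_3$, and this multiple increases continuously and strictly from $-1$ to $1$ with $a$. Let $a_0\approx1.10$ be the value with $\E F_{a_0}=0$.

\begin{theorem}[\textbf{Main, Isoperimetric Case}]\label{thm1}
Let $n\geq2$ and $f\colon\R^n\to S^2$. If $|\E f|\geq2/3$, or if $n=2$, then
\begin{equation}\label{main}
\D(f)\geq2\,(1-|\E f|),
\end{equation}
with equality if and only if $f$ is constant or is a rotation of $F_a$ for some $a\geq a_0$.

For every $n$ and every mean, we have the weaker bound $\D(f)\geq\frac43-\frac32|\E f|^2$.
\end{theorem}

Inequality \eqref{main} can be written as
$$\min_{p\in S^2}\E|f-p|^2\leq\E|\nabla f|^2.$$
The Gaussian Poincar\'e inequality is the same statement with $p$ ranging over $\R^3$. So, under the assumptions of the theorem, forcing the center to lie on the sphere does not change the constant. This is false for every larger sphere; see Remark \ref{rk1}.

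At a fixed correlation we have no closed formula, but the optimizer has the same structure.

\begin{theorem}[\textbf{Main, Fixed Correlation Case}]\label{thm2}
Let $k\geq2$ and $0<\rho<1$. There is $\mu_0=\mu_0(k,\rho)<1$ with the following property. For each $\mu\in(\mu_0,1)$ there is a real analytic $f_*\colon\R^{k-1}\to S^{k-1}$ of the form
\begin{equation}\label{equiv}
f_*(x)=\Big(g(|x|)\frac{x}{|x|},\ h(|x|)\Big),
\end{equation}
with $g>0$ on $(0,\infty)$ and $\E f_*=\mu e_k$, such that
$$\Stab_\rho(f)\leq\Stab_\rho(f_*)$$
for all $n\geq k-1$ and all $f\colon\R^n\to S^{k-1}$ with $|\E f|=\mu$. Equality holds if and only if $f$ is a rotation of $f_*$.
\end{theorem}

In particular, translates of $\fopt$ are not optimal for these means. We do not compute $\mu_0$, and our proof is not uniform as $\rho\to1$.

We have not proven \eqref{main} when $n\geq3$ and $|\E f|<2/3$. The next theorem shows that an optimizer violating it could not be smooth, and that any violation would disprove Conjecture \ref{conj1}.

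\begin{theorem}[\textbf{Arbitrary Means}]\label{thm3}
Let $n\geq2$.
\begin{itemize}
\item[(i)] Let $f\colon\R^n\to S^2$ be $C^\infty$ and nonconstant. Suppose no function $\R^{n+1}\to S^2$ with the same mean has smaller energy. Then $f$ is a rotation of $F_a$ for some $a\geq a_0$.
\item[(ii)] Suppose \eqref{main} holds for all $f\colon\R^n\to S^2$ with $\E f=0$. Then it holds for all $f\colon\R^n\to S^2$, and its equality cases with $\E f\neq0$ are the constants and the rotations of $F_a$, $a>a_0$. The assumption holds for all $n$ if Conjecture \ref{conj1} holds for $k=3$ along a sequence $\rho\to1$.
\end{itemize}
\end{theorem}

At mean zero, two quite different functions achieve equality in \eqref{main}. With $k=3$,
\begin{equation}\label{tie}
\D(\fopt)=2\int_{\R^3}|x|^{-2}\,\d\gamma_3(x)=2=\D(F_{a_0}).
\end{equation}
So the uniqueness statement of Conjecture \ref{conj1} cannot pass to the limit $\rho\to1$. Here is a quantitative version.

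\begin{cor}[\textbf{A Close Competitor at Mean Zero}]\label{cor1}
Let $n\geq k=3$ and $f(x):=F_{a_0}(x_1,x_2)$. Then $\E f=0$, the $L_2$ distance from $f$ to every rotation of $\fopt$ exceeds $1/2$, and for an absolute constant $C$,
$$\Stab_\rho(f)\geq\Stab_\rho(\fopt)-C(1-\rho)^{3/2},\qquad\forall\,0<\rho<1.$$
\end{cor}

Robust forms of Borell's inequality bound the deficit from below by a power of the distance to the optimizers \cite{MN15,Eld15}. By Corollary \ref{cor1}, the constant in any such bound for $S^2$ (with a fixed power) must be $O((1-\rho)^{3/2})$, although $1-\Stab_\rho(\fopt)$ has order $1-\rho$.

The proofs of Theorems \ref{thm1} and \ref{thm2} have two parts. In $k-1$ variables, we write the deficit as a quadratic form and show that this form is nonnegative. This way of proving minimality is standard for sphere valued maps; see e.g.\ \cite{JK83}. As in \cite{HNPTW,Hei23}, we split the form into spherical harmonics, and the radial part is the difficult one. The maps \eqref{stereo} are classical minimizers of the unweighted energy in their homotopy class \cite{BP75}. Our starting point is that the Gaussian drift acts on them exactly as a Lagrange multiplier for the mean does.

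The second part reduces $n$ variables to $k-1$. Reduction to $k$ variables at mean zero is due to \cite{HNPTW}. It follows \cite{HT21} and rests on the instability of translations, which also appears in \cite{MR15,BBJ17,MN22}. We replace the constraint on the mean by a penalty, and we detect this instability by conditioning on a noisy observation of one coordinate, in the spirit of \cite{Eld15}. The constraint $|f|=1$ then removes one more variable. For partitions, it is known that translated simplices need not be optimal \cite{HMN16}, and Lu \cite{Lu26} recently found optimal partitions using one dimension fewer than the simplex. We do not use those results.

\subsection{Hermite Notation and Standard Facts}

Let $f^{(j)}$ be the projection of $f$ onto Hermite polynomials of degree $j$. Then
\begin{equation}\label{hermite}
\Stab_\rho(f)=\sum_{j\geq0}\rho^j\|f^{(j)}\|_2^2,\qquad \D(f)=\sum_{j\geq1}j\|f^{(j)}\|_2^2.
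\end{equation}
In particular, $T_\rho$ and the inclusion $H^1(\gamma_n)\subseteq L_2(\gamma_n)$ are compact. When $f$ is clear from the context, we write
$$m:=\E f,\qquad f^{(1)}(x)=Ax.$$
So $A$ is a $k\times n$ matrix, and $Av=\E\partial_vf$ if $f\in H^1(\gamma_n)$. Let $L:=\Delta-\langle x,\nabla\rangle$, so that $\E\langle\nabla u,\nabla u'\rangle=-\E[u'Lu]$. We use Nelson's hypercontractive inequality \cite{Nel73}:
\begin{equation}\label{hyper}
\|T_\tau u\|_{p'}\leq\|u\|_p\qquad\text{if }\ 0<\tau<1,\quad p>1,\quad p'-1=(p-1)/\tau^2.
\end{equation}
It applies to vector valued $u$, since $|T_\tau u|\leq T_\tau|u|$.

\section{Preliminaries: Isoperimetric Case}

Fix $a>0$ and let $r=|x|$. Then $F_a=(g(r)x/r,\,h(r))$, where
$$g(r)=\frac{2ar}{a^2+r^2},\qquad h(r)=\frac{a^2-r^2}{a^2+r^2}.$$
Define a bounded potential and a quadratic form on $H^1(\gamma_2)$ by
\begin{equation}\label{qdef}
V(r):=\frac{8a^2}{(a^2+r^2)^2}+h(r),\qquad q(u):=\E\big[|\nabla u|^2-V|u|^2\big].
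\end{equation}
We write $q(\cdot,\cdot)$ for the associated bilinear form. Both $h$ and $V$ are strictly decreasing.

\begin{lemma}\label{lemid}
We have $\D(F_a)=2(1-\E h)$ and $-LF_a=VF_a-e_3$.
\end{lemma}
\begin{proof}
Direct differentiation gives $rg'=gh$ and $rh'=-g^2=h^2-1$. Hence
$$r\partial_rF_a=hF_a-e_3,\qquad|\nabla F_a|^2=\frac{2g^2}{r^2}=-\frac{2h'}{r},\qquad\Delta F_a=-\frac{2g^2}{r^2}F_a.$$
Since $V=2g^2/r^2+h$, the equation follows. Integrating by parts,
$$\D(F_a)=-2\int_0^\infty h'(r)e^{-r^2/2}\,\d r=2-2\int_0^\infty h(r)re^{-r^2/2}\,\d r=2(1-\E h).$$
\end{proof}

\begin{lemma}\label{lemdef}
If $f\colon\R^2\to S^2$ has finite energy and $\E f=\E F_a$, then
$$\D(f)-\D(F_a)=q(f-F_a).$$
\end{lemma}
\begin{proof}
Let $u:=f-F_a$. Then $\E u=0$, and $2\langle u,F_a\rangle=-|u|^2$ since $|f|=|F_a|=1$. By Lemma \ref{lemid},
$$\D(f)-\D(F_a)=\D(u)+2\E\langle u,VF_a-e_3\rangle=\D(u)-\E V|u|^2.$$
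\end{proof}

\begin{remark}\label{rk1}
The formula $(2ax,a^2-r^2)/(a^2+r^2)$ also defines a map $\R^d\to S^d$, with energy $4\E[da^2(a^2+r^2)^{-2}]$. Gaussian integration by parts gives
$$2(1-\E h)=4\E\frac{r^2}{a^2+r^2}=4\E\,\mathrm{div}\frac{x}{a^2+r^2}=4\E\frac{da^2+(d-2)r^2}{(a^2+r^2)^2}.$$
So, for $d\geq3$, \eqref{main} fails for maps $\R^d\to S^d$ at every mean of length less than one.
\end{remark}

\section{Preliminaries: Fixed Correlation Case}\label{secfixed}

Fix $k\geq2$ and $0<\rho<1$, and put $d:=k-1$. For $\rho^2<\sigma<\rho$, define
$$Kf:=T_\rho f-(1-\sigma)\E f,\qquad\epsilon:=\frac{\rho-\sigma}{\rho-\rho^2},$$
\begin{equation}\label{phidef}
\Phi_\sigma(f):=\E\langle f,Kf\rangle=\Stab_\rho(f)-(1-\sigma)|m|^2=\sigma|m|^2+\sum_{j\geq1}\rho^j\|f^{(j)}\|_2^2.
\end{equation}
The operator $K$ is compact and positive definite. We will maximize $\Phi_\sigma$ with no constraint on the mean, for $\sigma$ close to $\rho$. Call a function on $\R^d$ \textbf{equivariant} if it has the form \eqref{equiv} for some real $g,h$. Since $K$ commutes with orthogonal transformations, it preserves equivariance.

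\begin{lemma}\label{lemex}
The maximum of $\Phi_\sigma$ is attained among all functions $\R^n\to B^k$, and also among equivariant functions $\R^d\to B^k$. In both cases, every maximizer satisfies $f=Kf/|Kf|$ almost everywhere. In particular, it is sphere valued.
\end{lemma}
\begin{proof}
Both classes are weakly compact in $L_2$, and $\Phi_\sigma$ is weakly continuous. Let $f$ be a maximizer. The function $Kf$ is real analytic and not identically zero, so $\widetilde f:=Kf/|Kf|$ is defined almost everywhere and lies in the same class. We have
$$0\geq\Phi_\sigma(\widetilde f)-\Phi_\sigma(f)=2\E\langle\widetilde f-f,Kf\rangle+\Phi_\sigma(\widetilde f-f)\geq\Phi_\sigma(\widetilde f-f).$$
Therefore $\widetilde f=f$.
\end{proof}

\begin{lemma}\label{lemnear}
If $f\colon\R^n\to S^{k-1}$ satisfies $\Phi_\sigma(f)\geq\sigma$, then
\begin{equation}\label{affine}
\|f-m-Ax\|_2^2\leq\epsilon(1-|m|^2).
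\end{equation}
Moreover, $|m|\to1$ as $\sigma\to\rho$, uniformly over all $n$ and all such $f$.
\end{lemma}
\begin{proof}
Since $\|f\|_2=1$, \eqref{phidef} gives
$$0\leq\Phi_\sigma(f)-\sigma\leq(\rho-\sigma)(1-|m|^2)-(\rho-\rho^2)\sum_{j\geq2}\|f^{(j)}\|_2^2,$$
which is \eqref{affine}. So the Gaussian vector $Z:=m+Ax\in\R^k$ satisfies $\E|Z|^2\leq1$ and $\E(|Z|-1)^2\leq\epsilon$. Its mean and covariance lie in a compact set that does not depend on $n$. Every limiting law as $\epsilon\to0$ is a Gaussian supported in $S^{k-1}$, so it is a point mass at a unit vector.
\end{proof}

Let $X,Y$ be standard Gaussian vectors in $\R^d$ with correlation $\rho$, and let $R:=|X|$, $S:=|Y|$. As in \cite{HNPTW,Hei23}, put
$$\lambda(r,s):=\E\big[\langle X/R,Y/S\rangle\,\big|\,R=r,\,S=s\big].$$
The conditional density of the two directions $\omega,\omega'$ is proportional to $e^{\rho rs\langle\omega,\omega'\rangle/(1-\rho^2)}$, so $\lambda(r,s)>0$ for $r,s>0$. By rotation invariance,
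\begin{equation}\label{degone}
T_\rho\Big[\psi(|\cdot|)\frac{(\cdot)_i}{|\cdot|}\Big](x)=\frac{x_i}{|x|}\,\E\big[\lambda(R,S)\psi(S)\,\big|\,R=|x|\big].
\end{equation}
Consequently, replacing $g$ by $|g|$ in an equivariant function does not decrease $\Phi_\sigma$. Replacing $h$ by $-h$ does not change it.

\begin{definition}[\textbf{The Candidate}]
Let $f_\sigma$ be a maximizer of $\Phi_\sigma$ among equivariant functions $\R^d\to B^k$, chosen with $g\geq0$ and $\mu(\sigma):=\E h\geq0$. Let $w:=|Kf_\sigma|$.
\end{definition}

The function $w$ is radial and continuous, and
\begin{equation}\label{EL}
Kf_\sigma=wf_\sigma,\qquad0\leq w\leq2.
\end{equation}
The equivariant function $(tx,1)/\sqrt{1+t^2|x|^2}$ has $\Phi_\sigma=\sigma+(\rho-\sigma)dt^2+o(t^2)$ as $t\to0$. So $\Phi_\sigma(f_\sigma)>\sigma$, and $f_\sigma$ is not constant. Together with Lemma \ref{lemnear}, this gives
\begin{equation}\label{mulim}
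\mu(\sigma)<1,\qquad\lim_{\sigma\to\rho}\mu(\sigma)=1.
\end{equation}
Also $g$ is not identically zero, since otherwise $f_\sigma$ would be even and $\Phi_\sigma(f_\sigma)\leq\max(\sigma,\rho^2)=\sigma$. By \eqref{degone}, the first $d$ coordinates of $Kf_\sigma(x)$ form a positive multiple of $x$ for every $x\neq0$. Taking $Kf_\sigma/w$ as the representative of $f_\sigma$, we get $g(r)>0$ for all $r>0$.

\section{Eigenvalue Bounds}

\subsection{Isoperimetric Case}

Here $g,h,V,q$ are those associated to $F_a$ in \eqref{qdef}.

\begin{lemma}\label{lemq}
Let $a\geq a_0$, and let $u\in H^1(\gamma_2)$ be real valued with $\E u=0$. Then $q(u)\geq0$. Equality holds only if $u$ is a linear combination of the coordinates of $F_a$.
\end{lemma}
\begin{proof}
Since $V$ is radial, the terms of the Fourier series of $u$ in the polar angle $\vartheta$ are orthogonal for $q$. We treat them separately.

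\textbf{Nonradial terms.} Let $\d\nu:=re^{-r^2/2}\d r$. For $\ell\geq1$, the value of $q$ at $\psi(r)\cos\ell\vartheta$ or $\psi(r)\sin\ell\vartheta$ is half of
$$q_\ell(\psi):=\int_0^\infty\Big((\psi')^2+\frac{\ell^2}{r^2}\psi^2-V\psi^2\Big)\d\nu.$$
By Lemma \ref{lemid}, the positive function $g$ solves the Euler--Lagrange equation of $q_1$. Integration by parts gives $q_1(\psi)=\int g^2[(\psi/g)']^2\,\d\nu$ for $\psi\in C_c^\infty(0,\infty)$. These functions are dense in the domain of $q_1$, so by Fatou's lemma $q_1(\psi)\geq\int g^2[(\psi/g)']^2\,\d\nu$ on the whole domain. Thus $q_1\geq0$, with equality only for multiples of $g$, and $q_\ell$ is positive definite for $\ell\geq2$.

\textbf{The radial term.} The function $hV$ is larger than $1$ at $r=0$ and vanishes at $r=a$. Choose $r_0\in(0,a)$ with $h(r_0)V(r_0)=1$, and put $c:=h(r_0)>0$. By Lemma \ref{lemid}, for every $\psi\in H^1(\gamma_2)$,
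\begin{equation}\label{hpair}
q(h,\psi)=-\E\psi,\qquad q(h-c,\psi)=c\,\E[(V-V(r_0))\psi].
\end{equation}

We claim that $q$ is positive definite on radial functions vanishing at $r_0$. Let $\Omega$ be either $\{r<r_0\}$ or $\{r>r_0\}$. By compactness, $q$ attains a minimum $\kappa$ among radial functions of unit $L_2$ norm that vanish outside $\Omega$. Taking absolute values, we get a minimizer $\psi\geq0$. Testing its equation against $(h-c)1_\Omega$ and using \eqref{hpair},
$$\kappa\,\E[(h-c)\psi]=q(h-c,\psi)=c\,\E[(V-V(r_0))\psi].$$
On $\Omega$, the functions $h-c$ and $V-V(r_0)$ are both positive or both negative. So $\kappa>0$ for each choice of $\Omega$, which proves the claim.

Now let $u$ be radial, with $\E u=0$ and $q(u)\leq0$. Put $t:=u(r_0)/c$. Since $a\geq a_0$, we have $\E h\geq0$, and \eqref{hpair} gives
$$q(u-th)=q(u)-t^2\E h\leq0.$$
The function $u-th$ vanishes at $r_0$, so $u=th$ by the claim. Then $q(u)=tq(h,u)=0$.
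\end{proof}

\subsection{Fixed Correlation Case}

We return to the notation of Section \ref{secfixed}, and we define
$$Q(u):=\E[wu^2]-\E[uKu],\qquad\forall\,u\in L_2(\gamma_d).$$
On functions orthogonal to the affine functions, $K$ has norm $\rho^2$. Meanwhile, $w$ is close to $\rho$ on most of $\R^d$. The next lemma controls the exceptional set.

\begin{lemma}\label{lemw}
Fix $\theta\in(\rho^2,\rho)$ and $1\leq p<\infty$, and let $B:=\{w<\theta\}$. For $\sigma$ close to $\rho$, we have $w>0$ everywhere. Moreover, $\E[w^{-p}1_B]\to0$ as $\sigma\to\rho$.
\end{lemma}
\begin{proof}
Write $f=f_\sigma$, $\mu=\mu(\sigma)$, and $\eta:=\|f-e_k\|_2=\sqrt{2(1-\mu)}$. By \eqref{mulim}, $\eta>0$ and $\eta\to0$. Throughout the proof $\sigma$ is close to $\rho$, and the constants $c,C,C_b>0$ do not depend on $\sigma$.

\textbf{Step 1: The set $B$ is small.} We have $Kf=\sigma e_k+K(f-e_k)$ and $f=Kf/|Kf|$. Therefore
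$$|f-e_k|\leq\frac2\sigma|K(f-e_k)|,\qquad|w-\sigma|\leq|K(f-e_k)|.$$
By \eqref{hyper}, the first inequality gives $\|f-e_k\|_{b'}\leq(4/\sigma)\|f-e_k\|_b$ when $b'-1=(b-1)/\rho^2$. Iterating from $b=2$, we get $\|f-e_k\|_b\leq C_b\eta$ for all finite $b\geq2$. The second inequality and Markov's inequality now give
\begin{equation}\label{Bsmall}
\gamma_d(B)\leq C_b\,\eta^b,\qquad\forall\,2\leq b<\infty.
\end{equation}
Applying the Cauchy--Schwarz inequality to the kernel of $T_\rho$, we also have $|K(f-e_k)(x)|\leq C\eta$ for $|x|\leq1$. So $B$ does not meet the unit ball.

\textbf{Step 2: A pointwise lower bound.} We show that
\begin{equation}\label{wlow}
w(x)\geq c\,\eta\,|x|^{-C},\qquad\forall\,|x|\geq1.
\end{equation}
Let $\mathcal C$ be the cone of bounded functions that are odd in $x_1$ and nonnegative on $\{x_1>0\}$. By reflection in $\{x_1=0\}$, each $T_\tau$, $0<\tau<1$, preserves $\mathcal C$. The first coordinate $f_1$ lies in $\mathcal C$. So does $2f_1-T_\rho f_1=(2-w)f_1$, by \eqref{EL}. Hence, on $\{x_1>0\}$,
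\begin{equation}\label{iter}
T_{\rho^j}f_1\leq2^{j-1}T_\rho f_1\leq2^{j-1}w,\qquad\forall\,j\geq1.
\end{equation}
Given $r\geq1$, take the smallest $j\geq1$ with $\rho^jr\leq1$, and set $\tau:=\rho^j$. Then $\tau\leq\rho\leq\tau r\leq1$ and $2^{j-1}\leq r^C$. Mehler's formula gives
\begin{align*}
T_\tau f_1(re_1)&=(1-\tau^2)^{-d/2}\int_{\R^d}|f_1(y)|\,e^{-\frac{\tau^2(r^2+|y|^2)}{2(1-\tau^2)}}\sinh\Big(\frac{\tau r|y_1|}{1-\tau^2}\Big)\d\gamma_d(y)\\
&\geq c\int_{\R^d}y_1f_1(y)\,e^{-\frac{\rho^2|y|^2}{2(1-\rho^2)}}\,\d\gamma_d(y).
\end{align*}
By equivariance, $f^{(1)}(y)=(\alpha y,0)$ for some $\alpha\geq0$. Since $\eta^2/2\leq1-\mu^2\leq\eta^2$, \eqref{affine} gives
$$d\alpha^2\geq(1-\epsilon)\eta^2/2,\qquad\|f_1-\alpha y_1\|_2\leq\sqrt\epsilon\,\eta.$$
So the last integral is at least $c\alpha-\sqrt\epsilon\,\eta$, which is at least a constant times $\eta$ when $\epsilon$ is small. Since $w$ is radial, \eqref{iter} now proves \eqref{wlow}.

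Steps 1 and 2 show that $w>0$ everywhere. By \eqref{wlow} and the Cauchy--Schwarz inequality, $\E[w^{-p}1_B]\leq C\eta^{-p}\gamma_d(B)^{1/2}$. This tends to zero by \eqref{Bsmall} with $b>2p$.
\end{proof}

\begin{lemma}\label{lemQ}
For $\sigma$ close to $\rho$, we have $Q(u)\geq0$ for all $u\in L_2(\gamma_d)$. Equality holds only if $u$ is a linear combination of the coordinates of $f_\sigma$.
\end{lemma}
\begin{proof}
First suppose that $u$ is orthogonal to all affine functions. Let $\Pi$ be the projection onto Hermite degrees at least two, so that $u=\Pi(u1_{B^c})+\Pi(u1_B)$. Put $p:=(1+\rho)/(1-\rho)$. By \eqref{hyper} and H\"older's inequality,
$$(\E[uKu])^{1/2}=\|T_{\sqrt\rho}\,u\|_2\leq\rho\|u1_{B^c}\|_2+\|u1_B\|_{1+\rho}\leq\Big(\frac{\rho}{\sqrt\theta}+\|w^{-1}1_B\|_p^{1/2}\Big)\|\sqrt w\,u\|_2.$$
By Lemma \ref{lemw}, the factor in parentheses is less than one for $\sigma$ close to $\rho$. So
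\begin{equation}\label{high}
Q(u)>0\qquad\text{if $u\neq0$ is orthogonal to all affine functions.}
\end{equation}

In general, write $u=u_0+u_1+u_2$, where $u_0$ is radial, $u_1=\sum_{i=1}^d\psi_i(|x|)x_i/|x|$, and $u_2$ is orthogonal to all functions of these two kinds. The three subspaces are preserved by $K$ and by multiplication by $w$. Therefore $Q(u)=Q(u_0)+Q(u_1)+Q(u_2)$.

By \eqref{high}, $Q(u_2)>0$ unless $u_2=0$. Next, let $t:=\E u_0/\E h$. Since $Kh=wh$, we have $Q(u_0)=Q(u_0-th)$, and this is positive by \eqref{high} unless $u_0=th$. Finally, \eqref{degone} and \eqref{EL} give $w(r)g(r)=\E[\lambda(R,S)g(S)\,|\,R=r]$. It follows that
\begin{align*}
Q(u_1)&=\frac1d\sum_{i=1}^d\E\big[w(R)\psi_i(R)^2-\lambda(R,S)\psi_i(R)\psi_i(S)\big]\\
&=\frac1{2d}\sum_{i=1}^d\E\Big[\lambda(R,S)g(R)g(S)\Big(\frac{\psi_i(R)}{g(R)}-\frac{\psi_i(S)}{g(S)}\Big)^2\Big].
\end{align*}
This is positive unless each $\psi_i$ is a multiple of $g$.
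\end{proof}

\section{Proof of Main Theorem: Isoperimetric Case}

\begin{proof}[Proof of Theorem \ref{thm1}]
The assertions are clear if $f$ is constant or has infinite energy. So we assume that $\D(f)<\infty$ and $|\E f|<1$.

Let $n=2$. After an orthogonal transformation of the target, $\E f=\E F_a$ for some $a\geq a_0$. By Lemmas \ref{lemid}, \ref{lemdef} and \ref{lemq},
$$\D(f)-2(1-|\E f|)=q(f-F_a)\geq0.$$
If equality holds, then $f=UF_a$ for some $3\times3$ matrix $U$. Since $|UF_a|=1$ and the range of $F_a$ is dense in $S^2$, the matrix $U$ is orthogonal. Conversely, rotations of $F_a$ with $a\geq a_0$ achieve equality by Lemma \ref{lemid}.

Now let $n\geq2$ and $1<s\leq3/2$. By compactness and lower semicontinuity, the functional $\D(\cdot)+s|\E(\cdot)|^2$ has a minimizer among functions $\R^n\to S^2$. By Dimension Reduction (Theorem \ref{thmdim}(a) below), every minimizer depends on at most two variables. The case $n=2$ then shows that, for all $f\colon\R^n\to S^2$,
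\begin{equation}\label{pen}
\D(f)+s|\E f|^2\geq\min_{0\leq\mu\leq1}\,(2-2\mu+s\mu^2)=2-\frac1s.
\end{equation}
If $|\E f|\geq2/3$, the choice $s=1/|\E f|$ gives \eqref{main}. In case of equality, $f$ is itself a minimizer. It therefore depends on at most two variables, and the case $n=2$ identifies it. The choice $s=3/2$ in \eqref{pen} gives the last assertion of the theorem.
\end{proof}

\section{Proof of Main Theorem: Fixed Correlation Case}

\begin{proof}[Proof of Theorem \ref{thm2}]
Choose $\sigma_0=\sigma_0(k,\rho)<\rho$ so that Lemmas \ref{lemw} and \ref{lemQ} and Theorem \ref{thmdim}(c) apply for all $\sigma\in[\sigma_0,\rho)$. Fix such a $\sigma$. Since $Kf_\sigma$ is real analytic and never zero, $f_\sigma=Kf_\sigma/|Kf_\sigma|$ is real analytic.

For any $f\colon\R^d\to S^{k-1}$, Lemma \ref{lemQ} and \eqref{EL} give
$$\Phi_\sigma(f)=\E w-\sum_{i=1}^kQ(f_i)\leq\E w=\Phi_\sigma(f_\sigma).$$
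If equality holds, then $f=Uf_\sigma$ for some $k\times k$ matrix $U$. To see that $U$ is orthogonal, write
$$U^TU-I=\begin{pmatrix}N&b\\b^T&c\end{pmatrix},$$
where $N$ is $d\times d$. The identity $|Uf_\sigma|=1$ says that
$$g(r)^2\langle N\omega,\omega\rangle+2g(r)h(r)\langle b,\omega\rangle+c\,h(r)^2=0,\qquad\forall\,r>0,\ \omega\in S^{d-1}.$$
As $r\to0$, continuity of $f_\sigma$ gives $g\to0$ and $h^2\to1$, so $c=0$. For small $r>0$ we have $g(r)h(r)\neq0$, and comparing $\omega$ with $-\omega$ gives $N=0$ and $b=0$.

Now let $n\geq d$. By Lemma \ref{lemex} and Theorem \ref{thmdim}(c), every maximizer of $\Phi_\sigma$ among functions $\R^n\to B^k$ is sphere valued and depends on at most $d$ variables. We conclude:
\begin{equation}\label{class}
\text{the maximizers of $\Phi_\sigma$ among functions $\R^n\to B^k$ are the rotations of $f_\sigma$.}
\end{equation}

It remains to reach every mean of length close to one. Suppose $\sigma_i\to\sigma$ in $[\sigma_0,\rho)$. Since $\Phi_\sigma$ is weakly continuous and $|\Phi_{\sigma_i}-\Phi_\sigma|\leq|\sigma_i-\sigma|$ on ball valued functions, every weak limit point of $f_{\sigma_i}$ maximizes $\Phi_\sigma$. By \eqref{class}, its mean has length $\mu(\sigma)$. So $\mu(\cdot)$ is continuous. By \eqref{mulim}, its range contains $(\mu_0,1)$, where $\mu_0:=\mu(\sigma_0)<1$.

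Given $\mu\in(\mu_0,1)$, choose $\sigma$ with $\mu(\sigma)=\mu$ and put $f_*:=f_\sigma$. If $|\E f|=\mu$, then
$$\Stab_\rho(f)-\Stab_\rho(f_*)=\Phi_\sigma(f)-\Phi_\sigma(f_*).$$
The theorem follows from \eqref{class}.
\end{proof}

\section{Proofs for Arbitrary Means}

The proof of Theorem \ref{thm3}(i) rotates variations by the complex structure of $S^2$. This device is due to Siu and Yau \cite{SY80}; see \cite{Che96} for stable harmonic maps on domains of higher dimension.

\begin{proof}[Proof of Theorem \ref{thm3}(i)]
Comparison with a rotation of $F_a$ gives $\D(f)\leq2(1-|\E f|)$. By the case $n=2$ of Theorem \ref{thm1}, it suffices to show that $f$ depends on at most two variables.

Regard $f$ as a function on $\R^{n+1}$. Call a field $u$ \emph{admissible} if it is smooth, has compact support, and satisfies $\langle u,f\rangle=0$. A nonzero vector orthogonal to the means of all admissible fields would be parallel to $f$ everywhere, and then $f$ would be constant. So there are admissible $u_1,u_2,u_3$ with $\E u_i=e_i$.

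Let $u$ be admissible with $\E u=0$. By the implicit function theorem, there are $\tau_i(t)=O(t^2)$ such that
$$f_t:=\frac{f+tu+\sum_i\tau_i(t)u_i}{|f+tu+\sum_i\tau_i(t)u_i|}$$
has the same mean as $f$. Minimality gives $\E\langle Lf,u\rangle=0$ for all such $u$. Hence there are $\xi\in\R^3$ and a smooth function $V$, independent of $x_{n+1}$, with
\begin{equation}\label{ELs}
-Lf=Vf-\xi.
\end{equation}
Put $q(u):=\E[|\nabla u|^2-V|u|^2]$. The computation in Lemma \ref{lemdef} gives $0\leq\D(f_t)-\D(f)=q(f_t-f)$. Dividing by $t^2$ and letting $t\to0$, we get $q(u)\geq0$. For a general admissible $u$, we apply this to $u-\sum_i\langle\E u,e_i\rangle u_i$ and integrate the cross terms by parts. The result is
\begin{equation}\label{qlow}
q(u)\geq-C\,|\E u|\,\|u\|_2,
\end{equation}
where $C$ does not depend on $u$.

From now on $u$ is admissible on $\R^n$. Apply \eqref{qlow} to $\psi(x_{n+1})u$, where $\psi\in C_c^\infty(\R)$. Letting $\psi\to1$ in $H^1(\gamma_1)$ shows that \eqref{qlow} holds for $u$. Letting $\psi\to x_{n+1}$ shows that
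$$\widetilde q(u):=q(u)+\|u\|_2^2\geq0.$$

Let $0\leq\chi_N\leq1$ be smooth cutoffs with $\chi_N\to1$ pointwise and $\|\nabla\chi_N\|_\infty\to0$. Differentiating \eqref{ELs} gives $(-L-V+1)\partial_jf=(\partial_jV)f$. Pairing with $\chi_N^2\partial_jf$, we obtain
\begin{equation}\label{null}
\widetilde q(\chi_N\partial_jf)=\E\big[|\nabla\chi_N|^2|\partial_jf|^2\big]\to0.
\end{equation}
If $\langle u,f\rangle=0$, then $|f\times u|=|u|$, and splitting derivatives into tangential and normal parts gives
$$|\nabla(f\times u)|^2-|\nabla u|^2=|\nabla f|^2|u|^2-2\sum_{i=1}^n\langle u,\partial_if\rangle^2.$$
Take $u=\chi_N\partial_jf$ and sum over $j$. The right side becomes $\chi_N^2[(\mathrm{tr}\,G)^2-2\,\mathrm{tr}(G^2)]$, where $G_{ij}:=\langle\partial_if,\partial_jf\rangle$. This is nonpositive because $G$ has rank at most two. Since $\widetilde q\geq0$, \eqref{null} implies that $\widetilde q(\chi_N\,f\times\partial_jf)\to0$ for every $j$.

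Let $Z$ be the real span of the fields $\partial_jf$ and $f\times\partial_jf$, $1\leq j\leq n$. As $\widetilde q^{\,1/2}$ is a seminorm, we have $q(\chi_Nu)\to-\|u\|_2^2$ for all $u\in Z$. By \eqref{qlow}, the map $u\mapsto\E u$ is injective on $Z$, so $\dim Z\leq3$. But $u\mapsto f\times u$ is a linear map of $Z$ whose square is $-I$, so $\dim Z$ is even. Thus $\dim Z\leq2$, and the kernel of $v\mapsto\partial_vf$ has codimension at most two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(ii)]
The functional $\D(f)+2|\E f|$ has a minimizer among functions $\R^n\to S^2$. A minimizer of mean zero has value at least $2$ by assumption. A minimizer of nonzero mean depends on at most two variables by Theorem \ref{thmdim}(b), so it has value at least $2$ by Theorem \ref{thm1}. This proves \eqref{main}. An equality case with nonzero mean is a minimizer, so the same two theorems identify it. The last assertion follows from \eqref{limit} and \eqref{tie} when $n\geq3$, and from Theorem \ref{thm1} when $n=2$.
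\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The matrix $A$ of $f$ has rank two. The matrix $A$ of a rotation of $\fopt$ has three singular values, each equal to $\frac13\int_{\R^3}|x|\,\d\gamma_3=\frac23\sqrt{2/\pi}>1/2$. So the degree one Hermite projections are already more than $1/2$ apart.

Put $\delta:=1-\rho$. By \eqref{hermite}, any sphere valued $F$ with $\D(F)=2$ satisfies
$$\Stab_\rho(F)=1-2\delta+\sum_{j\geq2}(\rho^j-1+j\delta)\|F^{(j)}\|_2^2,$$
and $0\leq\rho^j-1+j\delta\leq\min(j\delta,j^2\delta^2)$. By \eqref{tie}, $\Stab_\rho(f)\geq1-2\delta$. On the other hand,
$$\Stab_\rho(\fopt)=\frac{8\rho}{3\pi}\,{}_2F_1\Big(\frac12,\frac12;\frac52;\rho^2\Big);$$
see \cite{HNPTW} or \cite[Eq.~(3)]{Hei26}. By Stirling's formula, the coefficient $\|\fopt^{(j)}\|_2^2$ of $\rho^j$ in this series is $O(j^{-5/2})$. Splitting the sum at $j=1/\delta$ gives $\Stab_\rho(\fopt)\leq1-2\delta+C\delta^{3/2}$.
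\end{proof}

\section{Appendix: Dimension Reduction}

\begin{theorem}[\textbf{Dimension Reduction}]\label{thmdim}
\hfill
\begin{itemize}
\item[(a)] Let $n\geq2$ and $0<s\leq3/2$. Every minimizer of $\D(f)+s|\E f|^2$ among $f\colon\R^n\to S^2$ depends on at most two variables.
\item[(b)] Let $n\geq2$. If $f$ minimizes $\D(f)+2|\E f|$ among $f\colon\R^n\to S^2$, and if $\E f\neq0$, then $f$ depends on at most two variables.
\item[(c)] Let $k\geq2$ and $0<\rho<1$. If $\sigma<\rho$ is close enough to $\rho$, depending only on $k,\rho$, then for all $n\geq k-1$, every maximizer of $\Phi_\sigma$ among $f\colon\R^n\to B^k$ depends on at most $k-1$ variables.
\end{itemize}
\end{theorem}

All three parts use the same competitors. Let $f\colon\R^n\to S^{k-1}$, let $v\in\R^n$ be a unit vector, and choose coordinates so that $v=e_1$. For $0<t<1$ and $y\in\R$, define
$$f_{t,y}(x):=f(x_1\sqrt{1-t}+y\sqrt t,\,x_2,\ldots,x_n),\qquad m_t(y):=\E f_{t,y}.$$
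Let $\E_y$ denote the average over a standard Gaussian $y$, and let $H_0,H_1,\ldots$ be the orthonormal Hermite polynomials on $\R$.

\begin{lemma}[\textbf{Conditioning}]\label{lemcond}
There are $c_j\in\R^k$ with $\sum_j|c_j|^2\leq1$ such that
\begin{equation}\label{c1}
m_t(y)=m+\sqrt t\,y\,Av+\sum_{j\geq2}t^{j/2}c_jH_j(y).
\end{equation}
In particular, $\E_y|m_t|^2\leq|m|^2+t|Av|^2+t^2$. Also,
\begin{equation}\label{c2}
\E_y\Stab_\rho(f_{t,y})\geq\Stab_\rho(f)+t(1-\rho)\sum_{j\geq0}\rho^j\|\partial_vf^{(j+1)}\|_2^2,
\end{equation}
and if $\D(f)<\infty$, then
\begin{equation}\label{c3}
\E_y\D(f_{t,y})=\D(f)-t\|\partial_vf\|_2^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $m_t$ is obtained by averaging $f$ over $x_2,\ldots,x_n$ and then applying $T_{\sqrt t}$. This gives \eqref{c1}. Since $x_1\sqrt{1-t}+y\sqrt t$ is a standard Gaussian, \eqref{c3} follows from the chain rule.

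If $X_1,Y_1$ have correlation $\rho$, then $X_1\sqrt{1-t}+y\sqrt t$ and $Y_1\sqrt{1-t}+y\sqrt t$ have correlation $\rho+t(1-\rho)$. So, in terms of the Hermite coefficients $\widehat f(\alpha)$,
$$\E_y\Stab_\rho(f_{t,y})=\sum_\alpha\big(\rho+t(1-\rho)\big)^{\alpha_1}\rho^{\alpha_2+\cdots+\alpha_n}|\widehat f(\alpha)|^2.$$
Each term is convex in $t$, so it lies above its tangent at $t=0$. Since $\|\partial_1f^{(j+1)}\|_2^2=\sum_{\alpha_1+\cdots+\alpha_n=j+1}\alpha_1|\widehat f(\alpha)|^2$, we get \eqref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdim}(a)]
Compare a minimizer $f$ with $f_{t,y}$, average over $y$, and let $t\to0$. Lemma \ref{lemcond} and homogeneity give
\begin{equation}\label{trans}
\|\partial_vf\|_2^2\leq s|Av|^2,\qquad\forall\,v\in\R^n.
\end{equation}
So $f$ is constant in the directions of $\ker A$, and it suffices to show that $A$ is not onto.

Suppose instead that $Av_i=e_i$ for some $v_1,v_2,v_3\in\R^n$. Consider the tangent fields $P_i:=e_i-f_if$, familiar from the stability theory of harmonic maps into spheres \cite{SU84}. They satisfy $\sum_i|P_i|^2=2$. Since $\langle\partial_{v_i}f,f\rangle=0$, we also have $\E\langle\partial_{v_i}f,P_i\rangle=\langle Av_i,e_i\rangle=1$. By \eqref{trans},
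$$\sum_{i=1}^3\Big\|\partial_{v_i}f-\frac32P_i\Big\|_2^2\leq3s-9+\frac92\leq0.$$
Hence $\partial_{v_i}f=\frac32P_i$ for each $i$. Differentiating once more, in the weak sense,
$$\partial_{v_2}\partial_{v_1}f=\frac94(2f_1f_2f-f_1e_2),\qquad\partial_{v_1}\partial_{v_2}f=\frac94(2f_1f_2f-f_2e_1).$$
These are equal, so $f_1=f_2=0$. This contradicts $Av_1=e_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdim}(b)]
The subspace $\{v\colon Av\in\R m\}$ has codimension at most two. We show that $\partial_vf=0$ for every unit vector $v$ in it. For $\xi\in\R^3$, let $\xi^\perp$ be the component orthogonal to $m$. Considering the cases $|\xi|\leq|m|/2$ and $|\xi|>|m|/2$ separately, we have
$$|m+\xi|\leq|m|+\frac{\langle\xi,m\rangle}{|m|}+\frac{|\xi^\perp|^2}{|m|}+\frac{8|\xi|^3}{|m|^2}.$$
Take $\xi=m_t(y)-m$. By \eqref{c1}, $\E_y\xi=0$ and $\E_y|\xi^\perp|^2\leq t^2$. By \eqref{hyper}, $\|H_j\|_3\leq2^{j/2}$, so $\E_y|\xi|^3=O(t^{3/2})$ as $t\to0$. Therefore $\E_y|m_t|\leq|m|+O(t^{3/2})$. Minimality and \eqref{c3} give $t\|\partial_vf\|_2^2=O(t^{3/2})$, so $\partial_vf=0$.
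\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdim}(c)]
Let $f$ be a maximizer. It is sphere valued by Lemma \ref{lemex}. Compare $f$ with $f_{t,y}$, average over $y$, and let $t\to0$. The term $j=0$ of the sum in \eqref{c2} is $|Av|^2$, so Lemma \ref{lemcond} gives
\begin{equation}\label{trans2}
\sum_{j\geq1}\rho^j\|\partial_vf^{(j+1)}\|_2^2\leq\frac{\rho-\sigma}{1-\rho}|Av|^2=\rho\,\epsilon\,|Av|^2,\qquad\forall\,v\in\R^n.
\end{equation}
Again $f$ is constant in the directions of $\ker A$, and it suffices to show that $A$ is not onto.

Differentiating the joint density of two $\rho$-correlated Gaussians,
$$\frac{\d}{\d t}\Big|_{t=0}\Stab_\rho(f(\cdot+tv))=\frac{2}{1+\rho}\E\big[\langle x,v\rangle\langle f,T_\rho f\rangle\big]=2\sum_{j\geq0}\rho^j\,\E\langle f^{(j)},\partial_vf^{(j+1)}\rangle.$$
For the second equality, note that multiplication by $\langle x,v\rangle$ only connects adjacent Hermite degrees, and that $\E[\langle x,v\rangle\langle f^{(j)},f^{(j+1)}\rangle]=\E\langle f^{(j)},\partial_vf^{(j+1)}\rangle$. The derivative of $\E f(\cdot+tv)$ at $t=0$ is $Av$. Since the derivative of $\Phi_\sigma$ vanishes at a maximizer,
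$$\sigma\langle m,Av\rangle=-\sum_{j\geq1}\rho^j\,\E\langle f^{(j)},\partial_vf^{(j+1)}\rangle.$$
We have $\sum_{j\geq1}\rho^j\|f^{(j)}\|_2^2\leq\rho(1-|m|^2)$. So the Cauchy--Schwarz inequality and \eqref{trans2} give
$$\sigma^2\langle m,Av\rangle^2\leq\rho^2\epsilon\,(1-|m|^2)\,|Av|^2,\qquad\forall\,v\in\R^n.$$
If $A$ is onto, it follows that $\sigma^2|m|^2\leq\rho^2\epsilon(1-|m|^2)$. However, comparison with a constant unit vector gives $\Phi_\sigma(f)\geq\sigma$. By Lemma \ref{lemnear}, $|m|\to1$ as $\sigma\to\rho$, uniformly in $n$, while $\epsilon\to0$. So $A$ is not onto when $\sigma$ is close to $\rho$.
\end{proof}

\end{document}
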